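\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{theorem}{Theorem}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand*{\tran}{^{\mathsf{T}}}

\title{\LARGE \bf A short proof of almost global pointing consensus\\ for acyclic rooted out-branching graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{pointing consensus}, agents at fixed positions turn until they all face one target. Trinh, Zelazo, Tran, and Ahn gave a planar control law that achieves this from almost all initial headings, provided that the graph is rooted and acyclic and the prescribed angles are feasible. This paper gives a short, self-contained proof of their theorem. An integrating factor expresses each heading as the direction of a weighted integral of its input, so the heading inherits the limiting direction of the input whenever the total weight is infinite. By the product rule, the total weight is finite for at most one initial heading. Fubini's theorem then gives the result for the network. No input-to-state stability, chain recurrence, stable manifold, or comparison argument is needed. Examples show that neither acyclicity nor the words ``almost all'' can be dropped.
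\end{abstract}

\section{INTRODUCTION}

In most consensus problems, the agents try to make their states equal. Cameras or antennas that observe one object from different places need a different kind of agreement: their headings generally differ, but the rays along those headings must meet. This is the pointing consensus problem. It was studied for collinear agents in \cite{zhang}, for general planar positions in \cite{trinh2018}, and together with bearing-based localization in \cite{trinh2020}. Our subject is the main result of Trinh, Zelazo, Tran, and Ahn \cite[Theorem~1]{trinh2018}, which gives almost global convergence on a rooted acyclic graph with feasible desired angles.

On such a graph the closed loop is a cascade. The difficulty is to show that the transients of upstream agents do not drive a set of positive measure to an unstable equilibrium downstream. The proof in \cite{trinh2018} combines Lyapunov estimates with the theory of almost global input-to-state stability \cite{angeli2004,angeli2011}. The theorem can also be deduced from later results on acyclic Kuramoto networks \cite[Lemma~2.1 and Theorem~2.2]{delabays} or on general cascades \cite[Corollary~1]{welde}. Both rest on chain recurrence for asymptotically autonomous systems and on the stable manifold theorem. The work closest to ours is that of Frouvelle and Liu \cite[Proposition~3]{frouvelle}, who consider a single unit vector driven by a converging input. They use a comparison principle to show that each solution tends to one of two antipodal points, and then show that only one solution tends to the repelling point.

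In this paper, we first give a shorter proof of the part of that single-agent result which is needed here. We integrate the equation and read off the limit, without classifying the possible limits or studying the repelling point. Second, we deduce the theorem of \cite{trinh2018} by Fubini's theorem. Finally, we show by example that the theorem needs both an exceptional set and a restriction on cycles. Our integrating factor comes from the known M\"obius and Riccati structure of the dynamics \cite{marvel,lipton,lohe}. The contribution is its use to obtain convergence by averaging.

Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:main} contains the proof and compares it with earlier arguments. The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\subsection{Notations and Preliminaries}

Vectors and matrices are set in bold. We write $\mb{S}^1$ for the unit circle in $\mb{R}^2$, $\m{R}(\alpha)$ for the counterclockwise rotation by $\alpha$, and $\m{P}_{\m{b}}=\m{I}_2-\m{b}\m{b}\tran$ for $\m{b}\in\mb{S}^1$. ``Almost every'' refers to the product of arc-length measures.

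In a directed graph $\mc{G}=(\mc{V},\mc{E})$ on $\mc{V}=\{1,\ldots,n\}$, agent $i$ listens to the agents in $\mc{N}_i=\{j:(j,i)\in\mc{E}\}$. As in \cite{trinh2018}, $\mc{G}$ is \emph{rooted out-branching} if every vertex can be reached from one vertex, the root, by a directed path. A vertex may have several in-neighbors.

We use l'H\^opital's rule in the following form \cite[Theorem~5.13]{rudin}, applied to each component. If $\m{y}$ and $w$ are differentiable, $\dot w>0$, $w\to\infty$, and $\dot{\m{y}}/\dot w\to\m{v}$ as $t\to\infty$, then $\m{y}/w\to\m{v}$.

\section{PROBLEM FORMULATION}
\label{sec:problem}

There are $n\geq2$ agents. Agent $i$ has a fixed position $\m{p}_i\in\mb{R}^2$ and a heading $\m{b}_i\in\mb{S}^1$, which it steers with an input $\m{u}_i\in\mb{R}^2$:
\begin{equation}\label{eq:model}
\dot{\m{b}}_i=\m{P}_{\m{b}_i}\m{u}_i .
\end{equation}

\subsection{The pointing consensus problem}

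Agent 1 is given a desired heading $\m{b}_1^*$. Every other agent $i$ is given a desired angle $\alpha_{ij}^*$ and receives $\m{b}_j$, in a common frame, for each $j\in\mc{N}_i$.

\begin{Assumption}\label{as:graph}
The graph $\mc{G}$ is acyclic and rooted out-branching, with root 1.
\end{Assumption}

We can therefore number the agents so that
\begin{equation}\label{eq:order}
\emptyset\neq\mc{N}_i\subseteq\{1,\ldots,i-1\},\qquad i=2,\ldots,n.
\end{equation}

\begin{Assumption}\label{as:feasible}
The set points are feasible \cite[(3) and (5)]{trinh2018}: for some target $\m{p}^*\notin\{\m{p}_1,\ldots,\m{p}_n\}$, the directions $\m{b}_i^*=(\m{p}^*-\m{p}_i)/\|\m{p}^*-\m{p}_i\|$ agree with the given $\m{b}_1^*$ for $i=1$ and satisfy
\begin{equation}\label{eq:feasible}
\m{b}_i^*=\m{R}(\alpha_{ij}^*)\m{b}_j^*,\qquad j\in\mc{N}_i .
\end{equation}
\end{Assumption}

\begin{Problem}\label{problem}
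Under Assumptions~\ref{as:graph} and~\ref{as:feasible}, use the available information to achieve $\m{b}_i\to\m{b}_i^*$ for all $i$, from almost every initial condition.
\end{Problem}

\begin{Remark}\label{rem:reading}
Two conditions are left implicit in the printed statement of \cite[Theorem~1]{trinh2018}. The restriction to almost all initial conditions appears in the abstract and the proof of that paper. Acyclicity is used in its cascade form (21) and is named in its conclusions. Section~\ref{sec:examples} shows that the statement is false if either condition is omitted. The further hypothesis in \cite{trinh2018} that $\alpha_{21}^*$ is not a multiple of $\pi$ makes $\m{p}^*$ unique, and we do not need it.
\end{Remark}

\section{MAIN RESULTS}
\label{sec:main}

\subsection{The control law}

The law introduced in \cite{trinh2018} is
\begin{equation}\label{eq:law}
\m{u}_1=\m{b}_1^*,\qquad
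\m{u}_i=\sum_{j\in\mc{N}_i}\m{R}(\alpha_{ij}^*)\m{b}_j\quad(i\geq2).
\end{equation}
The closed loop is a smooth vector field on the compact manifold $(\mb{S}^1)^n$. Its solutions therefore exist for all time and depend continuously on the initial condition.

\subsection{Analysis}

We begin with one agent whose input is a given function of time.

\begin{Lemma}\label{lem:one}
Let $\m{u}:[0,\infty)\to\mb{R}^2$ be continuous, with $\m{u}(t)\to\m{v}\neq\m{0}$. Then every solution of $\dot{\m{b}}=\m{P}_{\m{b}}\m{u}$ on $\mb{S}^1$, with at most one exception, converges to $\m{v}/\|\m{v}\|$.
\end{Lemma}

\begin{proof}
Give a solution $\m{b}$ the \emph{weight} $r(t)=\exp\int_0^t\m{u}\tran\m{b}\,d\tau>0$. This is an integrating factor for the equation $\dot{\m{b}}+(\m{u}\tran\m{b})\m{b}=\m{u}$:
\begin{equation}\label{eq:key}
\frac{d}{dt}(r\m{b})=r\m{u}.
\end{equation}
If $\int_0^\infty r\,d\tau=\infty$, then l'H\^opital's rule gives
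\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\frac{r(t)\m{b}(t)}{\int_0^t r\,d\tau}=\lim_{t\to\infty}\m{u}(t)=\m{v},
\end{equation}
and normalizing yields $\m{b}\to\m{v}/\|\m{v}\|$.

Now let $\m{b},\m{c}$ be two distinct solutions, with weights $r,s$. By \eqref{eq:key}, the functions $rs$ and $(r\m{b})\tran(s\m{c})$ have the same derivative, namely $rs\,\m{u}\tran(\m{b}+\m{c})$. Their difference is constant, so for all $t$,
\begin{equation}\label{eq:pair}
0<1-\m{b}(0)\tran\m{c}(0)=rs\,(1-\m{b}\tran\m{c})\leq(r+s)^2 .
\end{equation}
Hence $\int_0^\infty(r+s)\,d\tau=\infty$, and at least one of the two solutions converges to $\m{v}/\|\m{v}\|$.
\end{proof}

The theorem of \cite{trinh2018} follows by applying the lemma to the first agent that fails to converge.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:feasible}, the system \eqref{eq:model}, \eqref{eq:law} has the following properties.

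(i) For every $\m{b}_1(0)\neq-\m{b}_1^*$ and almost every $(\m{b}_2(0),\ldots,\m{b}_n(0))$, we have $\m{b}_i\to\m{b}_i^*$ for all $i$. Thus all headings asymptotically point at $\m{p}^*$, and $\m{b}_i-\m{R}(\alpha_{ij}^*)\m{b}_j\to\m{0}$ for all $j\in\mc{N}_i$.

(ii) The equilibrium $(\m{b}_1^*,\ldots,\m{b}_n^*)$ is locally exponentially stable, and hence almost globally asymptotically stable.
\end{theorem}

\begin{proof}
(i) For agent 1, the exception in Lemma~\ref{lem:one} is the constant solution $-\m{b}_1^*$. Fix $\m{b}_1(0)\neq-\m{b}_1^*$, so that $\m{b}_1\to\m{b}_1^*$. For $i\geq2$, let $\mc{Z}_i$ be the set of $(\m{b}_2(0),\ldots,\m{b}_n(0))$ for which $i$ is the least index with $\m{b}_i\not\to\m{b}_i^*$. This is a Borel set.\footnote{The set where $\m{b}_j\to\m{b}_j^*$ is $\bigcap_{k\geq1}\bigcup_{l\geq1}\bigcap_{t\geq l}\{\|\m{b}_j(t)-\m{b}_j^*\|\leq1/k\}$, with $k,l$ integers, and the innermost intersection is closed.}

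Fix all initial headings except $\m{b}_i(0)$. By \eqref{eq:order}, this determines the trajectories $\m{b}_1,\ldots,\m{b}_{i-1}$, and hence the function $\m{u}_i$. If $\m{b}_j\not\to\m{b}_j^*$ for some $j<i$, then no value of $\m{b}_i(0)$ gives a point of $\mc{Z}_i$. Otherwise $\m{u}_i\to|\mc{N}_i|\m{b}_i^*\neq\m{0}$ by \eqref{eq:feasible}, and by Lemma~\ref{lem:one} at most one value does. By Fubini's theorem, $\mc{Z}_i$ has measure zero. Outside the null set $\mc{Z}_2\cup\cdots\cup\mc{Z}_n$, every $\m{b}_i$ converges to $\m{b}_i^*$. The last assertion of (i) follows from \eqref{eq:feasible}.

(ii) Write $\m{b}_i=\m{R}(\theta_i)\m{b}_i^*$. Planar rotations commute, so \eqref{eq:feasible} gives $\m{R}(\alpha_{ij}^*)\m{b}_j=\m{R}(\theta_j)\m{b}_i^*$, and the system becomes
\begin{equation}\label{eq:angles}
\dot\theta_1=-\sin\theta_1,\quad
\dot\theta_i=\sum_{j\in\mc{N}_i}\sin(\theta_j-\theta_i)\quad(i\geq2).
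\end{equation}
By \eqref{eq:order}, the Jacobian at the origin is triangular, with negative diagonal entries $-1,-|\mc{N}_2|,\ldots,-|\mc{N}_n|$. The origin is therefore locally exponentially stable, and its basin has full measure by (i).
\end{proof}

\subsection{Discussions}

\textbf{Comparison with earlier proofs}: The convergence proof above uses the product rule, l'H\^opital's rule, and Fubini's theorem. These replace the three lemmas of \cite{trinh2018} together with the robustness theorems of \cite{angeli2004,angeli2011}. They also replace the chain recurrence and stable manifold theorems behind \cite{delabays,welde}. Those general methods apply to many other systems, whereas ours depends on the form of \eqref{eq:model}.

The most elementary alternative we know is to use \cite[Proposition~3]{frouvelle} in the Fubini step. That proposition assumes that $\|\m{u}\|$ is nondecreasing, but its proof needs only a nonzero limit of $\m{u}$, so the statement of Lemma~\ref{lem:one} should be credited to Frouvelle and Liu. They also show that the exceptional solution exists, which is not needed here. The rest of their proof has two stages. The first shows that every solution tends to $\pm\m{v}/\|\m{v}\|$. It analyzes the equations $\dot y=\|\m{v}\|(1-y^2)-\varepsilon$, chooses a suitable starting time for each small $\varepsilon$, applies a comparison principle, and lets $\varepsilon\to0$. The second stage shows that two solutions tending to $-\m{v}/\|\m{v}\|$ would repel each other.

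The equality in \eqref{eq:pair} is an integrated form of the distance equation \cite[(15)]{frouvelle} used in their second stage. The saving is that the first stage is no longer needed. Inequality \eqref{eq:pair} requires no knowledge of where the solutions go, and the same weights give the limit in the single step \eqref{eq:limit}.

\textbf{The origin of the weight}: With $\m{y}=r\m{b}$, the pair $(r,\m{y})$ solves the linear system $\dot r=\m{u}\tran\m{y}$, $\dot{\m{y}}=r\m{u}$, which preserves the Lorentz form $r^2-\|\m{y}\|^2$. This is the linear version of the fact that the flow acts by M\"obius transformations; see \cite{marvel} for the circle, \cite{lipton} for spheres, and \cite{lohe} for the Riccati viewpoint. The proof of Lemma~\ref{lem:one} does not use the dimension, and holds unchanged for unit vectors in $\mb{R}^d$.

\section{EXAMPLES}
\label{sec:examples}

We use the geometry of the simulations in \cite{trinh2018}: six agents sit in counterclockwise order at the vertices of a regular hexagon, and $\m{p}^*$ is its center. The desired angles are defined by \eqref{eq:feasible}, so $\alpha_{21}^*=\pi/3$. Both examples satisfy Assumptions~2.1--2.3 of \cite{trinh2018} as printed.

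First, take any graph satisfying \eqref{eq:order}. Let $\m{b}_i(0)=\m{b}_i^*$ for $i\leq5$ and $\m{b}_6(0)=-\m{b}_6^*$. By \eqref{eq:angles} this state is an equilibrium, so agent 6 faces away from the target forever. Thus $\m{b}_1(0)\neq-\m{b}_1^*$ alone does not ensure convergence, and ``almost every'' cannot be replaced by ``every''.

Next, let the graph consist of the edge $(1,2)$ and the ring $2,3,4,5,6,2$, with the ring edges in both directions. Every vertex is reachable from vertex 1, but there are cycles. The derivation of \eqref{eq:angles} did not use acyclicity. Consider the twisted state (cf.~\cite{wiley})
\[
\theta_1=0,\qquad \theta_i=\frac{2\pi(i-2)}{5},\quad i=2,\ldots,6.
\]
It is an equilibrium, since $\theta_1=\theta_2=0$ and the two ring terms cancel at each vertex of the ring. The Jacobian there is block triangular, with diagonal blocks
\[
-1\qquad\text{and}\qquad-\bigl(\cos(2\pi/5)\,\m{L}+\m{e}\m{e}\tran\bigr),
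\]
where $\m{L}$ is the Laplacian of the ring and $\m{e}\in\mb{R}^5$ is the coordinate vector of agent 2. We have $\cos(2\pi/5)>0$, and $\m{L}$ is positive semidefinite with kernel spanned by the all-ones vector, which is not orthogonal to $\m{e}$. The second block is therefore negative definite, and the twisted state attracts a nonempty open set of initial conditions. In this state the rays of agents 1 and 2 meet only at $\m{p}^*$, and the ray of agent 3 misses $\m{p}^*$. Hence acyclicity cannot be omitted from Theorem~\ref{thm:main}.

\section{CONCLUSIONS}
\label{sec:conclusions}

For rooted acyclic graphs and feasible set points, almost global pointing consensus under the law of \cite{trinh2018} follows from the identity $\frac{d}{dt}(r\m{b})=r\m{u}$ and Fubini's theorem. The proof also describes the exceptional set: given upstream trajectories that converge to their desired headings, an agent has at most one initial heading from which it fails to do the same.

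The convergence proof uses acyclicity to treat the agents in order, each with an input independent of its own initial heading. Some restriction on the graph is necessary, and we have not determined which graphs with cycles still give almost global convergence.

\end{document}
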